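# Latent Functional Graphical Models: Learned Structure Enables Offline Optimization at a Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline data-driven optimization (DDO) can far exceed the best design in a dataset when the objective is a sum over small, well-covered cliques. The known guarantee treats the clique variables as observed. In practice they come from a learned nonlinear encoder, which the data do not identify and which the optimizer evaluates far from the data. We determine what such learned structure can deliver when the encoder is an arbitrary finite-state recursion on a tree. Maximizing the fitted model can do worse than a random design, even if the fit is exact on the dataset and every latent clique is well covered. However, we prove that every covered model has near-optimal *stable* designs, on whose values all covered models that fit the data nearly agree. They can be computed from the fitted model in polynomial time. With $d$ variables, clique coverage $\mu$, a bounded number of latent states, and a sample size $n$ above a polynomial in $d$, the regret is $O(d/(\mu\log n))$ on every tree. No identifiability, separation or mixing condition is needed. A matching lower bound on chains shows that this is the minimax rate.

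## 1 INTRODUCTION

Suppose that we have measured a collection of DNA sequences and want to design a much better one without further experiments. Kuba et al. (2024a) explained how this can be possible. If the objective decomposes over the cliques of a *functional graphical model* (FGM), the data need only cover each clique separately, and good clique values from different examples can be stitched together.

Objectives are seldom sparse in their raw inputs, so Kuba et al. apply the decomposition in a learned latent space. Their later methods fix a chain of latent cliques and train an encoder under which the objective decomposes and each clique is covered (Kuba et al., 2024b, 2026). The regret bound does not reach this setting. It says nothing about a learned encoder on a stitched design, which lies in a region of exponentially small probability. This leaves a basic question open: *can we stitch in a representation that was itself learned from the offline data?*

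We answer it for discrete encoders that operate recursively on a given tree. Stitching is possible even though the representation cannot be recovered. The price is that regret decays as $1/\log n$, where a known representation gives $1/\sqrt n$.

We make three contributions. First, we introduce *stability*, a property of a design that can be checked in the fitted model alone and certifies its predicted value (Theorem 1). Second, we prove that near-optimal stable designs always exist and give an algorithm that finds them (Theorem 2). It secures all but an $O(1/\log n)$ fraction of the possible improvement over the data (Theorem 3). Third, we prove that no method achieves a better rate (Theorem 4), and that without the tree structure clique coverage can be useless (Proposition 1).

## 2 RELATED WORK

**Model-Based Optimization.** The regret bound of Kuba et al. (2024a) concerns a known FGM on observed variables. Kuba et al. (2024b) show that the FGM depends on the parameterization, and support learned decompositions empirically. Ba et al. (2024) search for a sparsifying rotation using gradients and Hessians. We know of no regret bound for DDO under clique coverage with an unknown nonlinear encoder.

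**Extrapolation.** Dong and Ma (2023) prove extrapolation for additive models on observed features. Lachapelle et al. (2023) obtain it for additive decoders by identifying the latent blocks. In our setting identification is impossible at polynomial sample sizes, and extrapolation holds only for some designs.

**Offline Reinforcement Learning.** Jia et al. (2025) show that state-action coverage suffices at rate $n^{-1/2}$ when only total returns are logged. Their states are observed. For hidden states, Hong et al. (2024) bound regret in terms of the uniform error of a learned bisimulation metric. Cipollone et al. (2023) and Deb et al. (2024) learn a hidden automaton under a distinguishability condition. We assume neither, and we allow trees as well as sequences.

**Techniques.** Comparing states by their futures is standard in automata learning. We do so with the trace distance between pure states, viewing a model as a tree tensor network (Shi et al., 2006). Stability is a form of pseudo-orbit shadowing (Bowen, 1975). Our algorithm uses the method of conditional expectations (Raghavan, 1988), and its analysis uses a counting lemma of Goemans (see Radzik, 1992).

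## 3 PRELIMINARIES

Designs are vectors $x\in\mathcal X=\prod_v A_v$ with $d$ coordinates over finite alphabets. We observe $n$ independent pairs $(x^{(i)},y^{(i)})$, where $x\sim P^\star$ and $y=f^\star(x)+\epsilon$. The noise may be zero, and satisfies $\mathbb E[e^{t\epsilon}\mid x]\le e^{t^2/2}$ for all $t$. Neither $P^\star$ nor $f^\star$ is known. The *regret* of an output $\hat x$ is $\max f^\star-f^\star(\hat x)$.

We compare regret with the *available improvement*
$$G^\star=\max f^\star-\mathbb E_{P^\star}f^\star .$$
Choosing the best design in the dataset can capture almost none of it. For a sum of $d$ fair bits, $G^\star=d/2$, while the best of $n$ samples gains at most $\sqrt{(d\log n)/2}$ in expectation.

**Notation.** The coordinates are the nodes of a known rooted tree $\mathcal T$, in which each node has at most two children. At each internal node we call one child with the largest subtree *heavy*, and the other child, if any, *light*. Let $h$ be the largest number of light nodes on a root-to-leaf path. Then $h\le\log_2d$, and $h=0$ for a chain. The *inside* of $x$ at $v$ is its restriction to the subtree rooted at $v$. The *outside* consists of the remaining coordinates. Norms are Euclidean unless indicated.

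## 4 LATENT FUNCTIONAL GRAPHICAL MODELS

### 4.1 Latent FGMs

Following Kuba et al. (2024b), we call the latent variable shared by two adjacent cliques a *knot*.

**Definition 1 (Latent FGM).** Let $r\ge2$. A latent FGM $M$ of width $r$ specifies, at each node $v$:

1. a set $Z_v$ of at most $r$ knot values, with a single value at the root;
2. a surjection $e:C_v\to Z_v$, where $C_v=A_v\times\prod_{w\text{ child of }v}Z_w$ is the set of clique values;
3. a score $f:C_v\to[0,1]$;
4. for each $z\in Z_v$, a distribution $p(\cdot\mid z)$ on $e^{-1}(z)$.

A design is encoded from the leaves upward by $c_v=(x_v,(z_w)_w)$ and $z_v=e(c_v)$. The objective and data distribution of $M$ are
$$f_M(x)=\sum_v f(c_v),\qquad P_M(x)=\prod_v p(c_v\mid z_v).$$

The maps $e,f,p$ may differ arbitrarily between nodes. The cliques $\{x_v,z_v,(z_w)_w\}$ form a junction tree, and the formula for $P_M$ says that the data are Markov on it. This holds for every encoder if the coordinates of $x$ are independent.

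When $\mathcal T$ is a chain, the latent graph is a chain of triangles. The FGM on $x$ itself can be complete, as when the knots carry a running parity.

**Definition 2 (Coverage).** $M$ is *$\mu$-covered* if $P_M(c_v=c)\ge\mu$ for every $v$ and every $c\in C_v$.

From now on, a *model* is a $\mu$-covered latent FGM of width $r$ on $\mathcal T$, and the data come from an unknown model $M^\star$. We write $G(M)=\max f_M-\mathbb E_{P_M}f_M$.

To measure fit, we represent a model by the unit vector
$$\Psi^M(x)=\sqrt{P_M(x)}\;e^{\mathrm i f_M(x)/d}.$$
By the triangle inequality,
$$\|\Psi^M-\Psi^{M'}\|\le\big\|\sqrt{P_M}-\sqrt{P_{M'}}\big\|+\tfrac1d\big(\mathbb E_{P_M}(f_M-f_{M'})^2\big)^{1/2}.$$
So ordinary density estimation and regression make this distance small.

### 4.2 Maximizing a Fitted Model Fails

**Example 1.** Take a chain $1,\dots,d$ with root $d$, where $d\ge4$ is even, and uniform data on $\{0,1,*\}^d$. For $\sigma\in\{0,1\}$, let $z_1=\sigma\oplus\mathbf 1[x_1=1]$. For $1<t<d$, the letter $*$ keeps the knot, and the letters $0,1$ overwrite it. Node $t\ge2$ scores $\mathbf 1[x_t=*]/d$, plus $z_{t-1}/2$ if $t>d/2$.

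Both models are $1/9$-covered. Their objectives agree unless $x_2=\dots=x_{d/2}=*$. With probability at least $1-n3^{1-d/2}$, they therefore agree on the entire dataset.

Every maximizer of one model sets $z_1=1$ and then plays only $*$. Under the other model it scores less than $1$, while a random design scores at least $d/12$ on average.

The example also suggests a remedy. Setting $x_{d/2}=1$ costs only $1/d$ and makes the two models agree. In general we must find such repairs against all plausible models at once, and bound their total cost.

### 4.3 Stable Designs

Fix a node $v$ and write $x=(u,o)$ for the inside and outside. Let $\Psi_u$ be the vector $\Psi^M(u,\cdot)$ divided by its norm. Up to a scalar of modulus one, it depends on $u$ only through its knot value $z$. Indeed, it is proportional to
$$\psi_z(o)=\sqrt{P_M(o\mid z_v=z)}\;e^{\mathrm i f_{\rm out}(z,o)/d},$$
where $f_{\rm out}$ sums the scores outside the subtree of $v$.

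For two knot values at the same node, possibly from different models, define
$$D(z,z')=\sqrt{1-|\langle\psi_z,\psi_{z'}\rangle|^2}=\min_{\alpha\in\mathbb C}\|\psi_z-\alpha\psi_{z'}\|.$$
This is a pseudometric, since it equals $\|\psi_z\psi_z^*-\psi_{z'}\psi_{z'}^*\|_F/\sqrt2$. If we require $|\alpha|=1$, the minimum is at most $\sqrt2D(z,z')$.

For a child $w$ of $v$, write a clique value at $v$ as $[z,\xi]$. Here $z\in Z_w$, and $\xi$ consists of the letter at $v$ and the sibling's knot value, if there is a sibling. Put
$$z\xi=e([z,\xi]),\qquad q(\xi\mid z)=P_M(c_v=[z,\xi]\mid z_w=z)\ge\mu .$$

**Lemma 1.** *Let $w$ be a child of $v$, and let $z,z'\in Z_w$ belong to the same model.*

*(a) $\sum_\xi q(\xi\mid z)\,D(z\xi,z'\xi)^2\le D(z,z')^2$.*

*(b) $\big|\sqrt{q(\xi\mid z)}-\sqrt{q(\xi\mid z')}\big|\le\sqrt2\,D(z,z')$ for every $\xi$.*

*(c) Let $u,\tilde u$ be insides at $w$, extended by the same letters to insides $u^+,\tilde u^+$ at $v$. If $|\alpha|=1$, then $\|\Psi_{u^+}-\alpha\Psi_{\tilde u^+}\|\le2\mu^{-1/2}\|\Psi_u-\alpha\Psi_{\tilde u}\|$.*

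All proofs are in Appendix B. By part (a), confusion between two knot values does not grow on average under the data. Along an optimized design it can grow exponentially, as in Example 1. The next definition excludes this.

**Definition 3 (Stability).** Fix $\gamma,\theta>0$. An ordered pair $(s,s')\in Z_v^2$ is *close* if $D(s,s')\le\gamma$, and *far* if $D(s,s')>\theta/d$.

Let $w$ be a child of $v$, and let $c_v=[z,\xi]$ with $z\in Z_w$. The *successors* of a pair $(s,s')$ at $w$ are defined as follows.

- If $w$ is heavy and $D(s,z)\le\theta$, the only successor is $(s\xi,s'\xi)$.
- If $w$ is heavy and $D(s,z)>\theta$, there is none.
- If $w$ is light, the successors are $(s\xi',s'\xi')$ for all $\xi'$.

A *track* of a design is a nonempty sequence of pairs along an upward path that starts with a close pair and continues by successors. An *alarm* is a track that ends with a far pair. A design is *stable* if it has no alarm.

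Stability refers to a single model, but it controls all nearby models, whatever their encoders.

**Theorem 1 (Stable Designs Are Predicted Correctly).** *Let $M,M'$ be models with $\|\Psi^M-\Psi^{M'}\|\le\eta$. Let $\gamma=8r\eta/\sqrt\mu$ and $\theta\ge\gamma$. If $x$ is stable in $M$, then*
$$|f_M(x)-f_{M'}(x)|\le 11\,d^2\theta/\sqrt\mu .$$

### 4.4 DDO via Latent FGMs

Let $V(z)$ be the largest total score of an inside with knot value $z$. The *gap* of a clique value $c=(a,(z_w)_w)$ is
$$g(c)=V(e(c))-f(c)-\sum_wV(z_w)\ \ge 0 .$$
Each set $e^{-1}(z)$ contains a clique value of gap zero. Telescoping gives
$$\max f_M-f_M(x)=\sum_v g(c_v).\tag{1}$$

For $B\subseteq Z_v^2$, let $N_B$ be the number of tracks that end at $v$ with a pair in $B$, plus the number of alarms that end strictly below $v$. It depends only on the inside at $v$. Put
$$\Phi(c,B)=\mathbb E_{P_M}[N_B\mid c_v=c],\qquad \Phi(z,B)=\mathbb E_{P_M}[N_B\mid z_v=z].$$

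The algorithm builds a design from the root downward. The set $B_v$ holds the pairs at $v$ that would lead to an alarm, given the choices made above $v$.

**Algorithm 1: DDO with latent FGMs**

*Input:* a fitted model $M$, thresholds $\gamma,\theta$, and an integer $k\ge1$.

1. For each $\lambda\in\{2d,4d,\dots,2^kd\}$, start at the root with $B_{\rm root}=\emptyset$ and process the nodes downward. At node $v$:
   - Choose $c_v\in e^{-1}(z_v)$ minimizing $g(c)+\lambda\Phi(c,B_v)$. This fixes $x_v$ and the knots of the children.
   - For each child $w$, let $B_w$ consist of the far pairs and the pairs with a successor in $B_v$.
2. Discard every run in which some $B_v$ contains a close pair.
3. Return the remaining design with the largest value of $f_M$.

The algorithm takes $\mathrm{poly}(d,1/\mu,k)$ operations on real numbers. The inner products defining $D$ follow a recursion from the root, by Eq. (3) in Appendix B. The values $V$ and the expected numbers of tracks follow recursions from the leaves. Finally, $\Phi(c,B)$ is affine in the indicator vector of $B$.

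## 5 LEARNED FGMs ENABLE DATA-DRIVEN OPTIMIZATION

### 5.1 Regret Guarantees

Given a bound $\eta>0$ on the fitting error and an integer $k\ge1$, set
$$\varepsilon=\frac{48\,r^2\log_2r}{\mu k},\qquad \tau=\Big(\frac{200\cdot2^k\,d^6r^4\eta^2}{\mu^{h+2}}\Big)^{1/3},\qquad \gamma=\frac{8r\eta}{\sqrt\mu},\qquad\theta=\frac{\sqrt\mu\,\tau}{d}.\tag{2}$$

**Theorem 2 (Near-Optimal Stable Designs).** *Suppose that $\varepsilon\le1$ and $\tau\le1/4$. For every model $M$, Algorithm 1 returns a stable design $x$ with*
$$f_M(x)\ge\max f_M-\varepsilon\,G(M)-d\tau .$$

The reason is that each knot value is costly for only a few of the $k$ penalties. A small penalty is cheap to ignore. With a large penalty, a repair pays for itself by reducing the expected number of alarms. The critical penalty depends on $B$, but it is determined by a subset sum of $r^2+1$ numbers, and such sums occupy only $O(r^2\log r)$ scales. Some $\lambda$ is therefore cheap for the whole tree.

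Theorems 1 and 2 together give our main result.

**Theorem 3 (Regret of DDO with Latent FGMs).** *Let $\hat M$ be any model with $\|\Psi^{\hat M}-\Psi^{M^\star}\|\le\eta$, and suppose that $\varepsilon\le1$ and $\tau\le1/4$. The output $\hat x$ of Algorithm 1 on $\hat M$ satisfies*
$$\max f^\star-f^\star(\hat x)\ \le\ \underbrace{\frac{96\,r^2\log_2r}{\mu k}\,G^\star}_{\text{Stabilization (a)}}\ +\ \underbrace{24\,d\tau}_{\text{Estimation (b)}} .$$
*Its predicted value is also accurate: $|f_{\hat M}(\hat x)-f^\star(\hat x)|\le11d\tau$.*

The theorem is deterministic and allows any fitting procedure. One choice is to maximize
$$L(M)=\sum_{i=1}^n\Big[\log P_M(x^{(i)})-\tfrac12\big(y^{(i)}-f_M(x^{(i)})\big)^2\Big].$$

**Lemma 2.** *Let $0<\delta\le1/2$. If $\hat M$ maximizes $L$ over a finite set $\mathcal M$ of models containing $M^\star$, then with probability at least $1-\delta$ we can take*
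$$\eta^2=9\log(e|\mathcal M|/\delta)/n.$$
*There is also a finite set of models such that, for every model $M^\star$, the maximizer over this set achieves $\eta^2=O\big(\frac d{\mu n}\log\frac{nd}{\mu\delta}\big)$ with probability at least $1-2\delta$.*

**Stabilization term.** Term (a) is the value spent on repairs. As a fraction of $G^\star$, it depends on neither the dimension nor the shape of the tree.

**Estimation term.** Term (b) stays small while $2^k$ is a small power of $n$, so $k$ can be of order $\log n$. The tree enters only through $\mu^{-h}\le d^{\log_2(1/\mu)}$.

**Summary.** Fix $r$ and $\mu$. For every $\alpha\in(0,1)$, a dataset of size $\mathrm{poly}(d)\cdot2^{O(1/\alpha)}$ gives regret at most $\alpha G^\star+1$ with high probability. The degree of the polynomial does not depend on $\alpha$.

### 5.2 The Logarithmic Rate Is Optimal

**Theorem 4 (Lower Bound).** *Suppose that all alphabets have three letters, $r\ge5$ and $\mu\le1/40$. Let $\ell=\lceil\log_3 2n\rceil$, and suppose that $\mathcal T$ contains $\nu$ disjoint upward paths of $6\ell$ nodes each. Every algorithm has, on some model, expected regret at least*
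$$\frac\nu8\,\min\Big\{\ell,\Big\lfloor\frac1{40\mu}\Big\rfloor\Big\}.$$
*This holds even if the labels are noiseless and $P^\star$ is known.*

**Corollary 1 (Minimax Rate).** *Fix $r$. On every tree, if $n\ge\max\{2,d^8\mu^{-2h}\}$, the minimax expected regret is*
$$O\Big(d\cdot\min\Big\{1,\frac1{\mu\log n}\Big\}\Big).$$
*On a chain with three-letter alphabets, $r\ge5$, $\mu\le1/40$ and $d\ge6\lceil\log_32n\rceil$, it is also at least a constant multiple of this quantity. The constants depend only on $r$.*

The rate is thus sharp jointly in $d$, $\mu$ and $n$, from polynomial up to exponential sample sizes.

The slow rate is caused by learning the encoder. If two models share an encoder, the proof of Theorem 1 gives $\|f_M-f_{M'}\|_\infty\le88rd^2\eta/\mu$. Direct maximization then has regret of order $n^{-1/2}$, up to logarithms and a polynomial in $d/\mu$.

### 5.3 Assumptions on DDO with Latent FGMs

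We assume nothing about how well knot values can be told apart, or how quickly the encoder forgets. We do need coverage. By Theorem 4, the sample size needed for any small constant regret per node is exponential in $1/\mu$ on long chains.

The junction tree is needed too. Two covered chains that read the same inputs can already hide the optimum.

**Proposition 1.** *For even $d$, there is a family of objectives on $\{0,1,2\}^d$, each the sum of two $1/9$-covered chain objectives of width $2$ under uniform data, on which every algorithm has worst-case expected regret at least $\frac d4\big(1-(n+1)3^{-d/2}\big)$.*

This also explains why bounds for known FGMs cannot be applied to $f_{\hat M}-f^\star$. That difference decomposes over the product of two encoders, and the product need not be covered.

### 5.4 Relation with Pessimism

Conservative methods penalize designs that look unlike the data (Trabucco et al., 2021). In Example 1, all designs are equally likely, and every clique of the failing design has probability at least $1/9$. Neither its density nor its latent clique counts reveal the danger. The penalty $\Phi$ measures something else: how likely a design is to amplify a distinction that the data could not resolve.

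### 5.5 Relation with Offline RL

On a chain, our problem is offline RL in a deterministic MDP whose states are hidden, with only actions and total returns logged. Jia et al. (2025) show that hiding the intermediate rewards costs only polynomial factors in the horizon. Corollary 1 shows that hiding the states as well changes the rate to $1/\log n$, although stitching remains possible.

## 6 CONCLUSION

Clique coverage in a learned latent junction tree suffices for offline optimization, even though the representation cannot be identified. The optimizer must spend part of the attainable value on making its design stable. In the worst case, that part is of order $1/\log n$.

Our results assume discrete knots, a known tree, and coverage of all clique values. The algorithm is efficient given the fitted model, but we do not give an efficient fitting procedure. Fitting such models already includes learning noisy parities (Kearns et al., 1994). Continuous knots, unknown trees, coverage of the optimal design alone, and the best dependence on $r$ remain open.

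## A Auxiliary Facts

We use two elementary inequalities. For nonzero vectors $a,b$ and real $|t|\le1$,
$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|},\qquad |t|\le1.1\,|1-e^{\mathrm it}|.\tag{A}$$

The next fact is a version of Goemans' lemma.

**Lemma 3.** *Let $r\ge2$. The positive subset sums of $r^2+1$ real numbers meet at most $12r^2\log_2r$ of the intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$.*

*Proof.* Keep the intervals that are met and whose index has the more frequent parity. Pick one subset sum in each, and let $s$ be their number. Each chosen value is more than twice the previous one, so the $2^s$ sums of chosen values are distinct. Each such sum is a combination of the original numbers with coefficients in $\{0,\dots,s\}$. Hence
$$s\le(r^2+1)\log_2(s+1).$$
This fails at $s_0=6r^2\log_2r$, because $s_0+1<r^{4.8}$ and $r^2+1\le1.25r^2$. Since $s/\log_2(s+1)$ is increasing, $s<s_0$. ∎

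## B Omitted Proofs

### B.1 Proof of Lemma 1

An outside at $w$ consists of $x_v$, the sibling's inside, and an outside at $v$. Group the coordinates of $\psi_z$ into blocks according to $\xi$. By the product form of $P_M$ and the additivity of $f_M$, block $\xi$ equals
$$\sqrt{q(\xi\mid z)}\;e^{\mathrm if([z,\xi])/d}\;\chi_\xi\otimes\psi_{z\xi}.\tag{3}$$
Here $\chi_\xi$ is the unit vector formed from the conditional law and the score of the sibling's inside. It does not depend on $z$, and it is $1$ if there is no sibling.

(a) For any $\alpha$, block $\xi$ of $\psi_z-\alpha\psi_{z'}$ has squared norm at least $q(\xi\mid z)D(z\xi,z'\xi)^2$. Sum over $\xi$ and minimize over $\alpha$.

(b) Choose $|\alpha|=1$ with $\|\psi_z-\alpha\psi_{z'}\|\le\sqrt2D(z,z')$, and compare the norms of block $\xi$ in the two vectors.

(c) Let $z,\tilde z$ be the knot values of $u,\tilde u$, and let $\xi$ be determined by the common extension. By (3), block $\xi$ of $\Psi_u-\alpha\Psi_{\tilde u}$ is
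$$\omega\,\chi_\xi\otimes\Big(\sqrt{q(\xi\mid z)}\,\Psi_{u^+}-\alpha\sqrt{q(\xi\mid\tilde z)}\,\Psi_{\tilde u^+}\Big),$$
where the unit scalar $\omega$ removes the score of the common sibling inside. Apply (A) and $q\ge\mu$. ∎

### B.2 Proof of Theorem 1

Primes denote objects of $M'$, and unprimed symbols denote objects of $M$.

**Step 1: matching the knots.** For $z'\in Z'_v$, let $\varphi(z')$ be a most likely value of $z_v$ under $P'(\cdot\mid z'_v=z')$. Its conditional probability is at least $1/r$. Extend $\varphi$ to clique values by keeping the letter and mapping each child's knot.

For an inside $u$ at $v$, we have $\|\Psi^{M'}(u,\cdot)\|^2=P'(u)$. So (A) gives, at every node,
$$\mathbb E_{P'}\|\Psi_u-\Psi'_u\|^2\le4\eta^2.\tag{4}$$

Fix $c'\in C'_v$. Given $c'_v=c'$, the insides of the children are independent under $P'$, and each has its conditional law given its own knot. Hence
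$$P'\big(c'_v=c',\ c_v=\varphi(c')\big)\ge\mu/r^2 .$$
Add (4) over $v$ and its children, and condition on this event. The conditional mean of the sum is at most $12r^2\eta^2/\mu\le\gamma^2/4$. So there is an inside $\tilde u$ at $v$, with clique value $c'$ in $M'$ and $\varphi(c')$ in $M$, such that
$$\|\Psi_{\tilde u}-\Psi'_{\tilde u}\|\le\gamma/2,\qquad \|\Psi_{\tilde u_w}-\Psi'_{\tilde u_w}\|\le\gamma/2\ \text{ for each child }w.\tag{5}$$
Here $\tilde u_w$ is the restriction of $\tilde u$ to the subtree of $w$. We call $\tilde u$ a *witness* for $c'$.

By (5), $D(e(\varphi c'),e'(c'))\le\gamma/2$. Every non-root knot value occurs in some clique value of its parent, so (5) also gives $D(z',\varphi z')\le\gamma/2$. At the root this distance is zero. Therefore
$$D\big(e(\varphi c'),\,\varphi(e'(c'))\big)\le\gamma\quad\text{for every }c'.\tag{6}$$

**Step 2: the two encodings of $x$ stay close.** Let $z_v,z'_v$ be the knots of $x$, and put $s_v=\varphi(z'_v)$. We claim that there is a sequence of knot values from $z_v$ to $s_v$ in which each consecutive pair is the end of a track, and the number of pairs is at most the size of the subtree of $v$. Since $x$ has no alarm, every member of such a sequence is within $\theta$ of $z_v$.

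We argue by induction from the leaves. Let $w_1$ be the heavy child of $v$ and $w_2$ the light child. We concatenate three pieces, omitting those of absent children.

- Apply $\xi=(x_v,z_{w_2})$ to the sequence at $w_1$. Its members are within $\theta$ of $z_{w_1}$, so this produces successors. They lead from $z_v$ to $e(x_v,s_{w_1},z_{w_2})$.
- Apply $\xi'=(x_v,s_{w_1})$ to the sequence at $w_2$. These successors lead on to $e(x_v,s_{w_1},s_{w_2})=e(\varphi c'_v)$.
- Append the pair $(e(\varphi c'_v),s_v)$. It is close by (6), so it is itself a track.

This proves the claim. In particular, $D(z_v,s_v)\le\theta$ for all $v$.

**Step 3: the values agree.** Let $u_v$ be the inside of $x$ at $v$. Put $\rho_v=\langle\Psi_{u_v},\Psi'_{u_v}\rangle$, with the inner product linear in its first argument.

Fix $v$ and a witness $\tilde u$ for $c'_v$. For each child $w$, the inside $\tilde u_w$ has knot $s_w$ in $M$ and $z'_w$ in $M'$. So there are unit scalars $\alpha_w,\alpha'_w$ with
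$$\|\Psi_{u_w}-\alpha_w\Psi_{\tilde u_w}\|\le\sqrt2\,\theta,\qquad\Psi'_{u_w}=\alpha'_w\Psi'_{\tilde u_w}.$$
Put $\omega_w=\alpha_w\overline{\alpha'_w}$. By (5), $|\rho_w-\omega_w|\le\sqrt2\theta+\gamma/2$.

Replace the insides of the children one at a time, using Lemma 1(c) in each model. This gives
$$\Big\|\Psi_{u_v}-\prod_w\alpha_w\,\Psi_{\tilde u}\Big\|\le\frac{4\sqrt2\,\theta}{\sqrt\mu},\qquad\Psi'_{u_v}=\prod_w\alpha'_w\,\Psi'_{\tilde u}.$$
By (5) again, $|\rho_v-\prod_w\omega_w|\le4\sqrt2\theta/\sqrt\mu+\gamma/2$. All the $\rho_w$ and $\omega_w$ have modulus at most one, and $\gamma\le\theta$. Hence
$$\Big|\rho_v-\prod_w\rho_w\Big|\le\frac{(6\sqrt2+3/2)\,\theta}{\sqrt\mu}\le\frac{10\theta}{\sqrt\mu},$$
and so
$$|1-\rho_v|\le\sum_w|1-\rho_w|+\frac{10\theta}{\sqrt\mu}.$$
By induction, $|1-\rho_{\rm root}|\le10d\theta/\sqrt\mu$. Since $\rho_{\rm root}=e^{\mathrm i(f_M(x)-f_{M'}(x))/d}$, inequality (A) completes the proof. ∎

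If the encoders coincide, then $\varphi$ is the identity and $s_v=z_v$ for every design. Step 3 with $\theta=\gamma$ then gives the uniform bound quoted in Section 5.2.

### B.3 Proof of Theorem 2

**Step 1: alarms are rare under the data.** Let $E_v$ be the expectation, under $P_M$, of the sum over all tracks ending at $v$ of the squared distance of the last pair.

Tracks that start at $v$ contribute at most $r^2\gamma^2$. Tracks arriving from a light child $w$ contribute at most $E_w/\mu$, by Lemma 1(a) and $q\ge\mu$.

Now let $w$ be the heavy child. The tracks ending at $w$ depend only on its inside. Given that inside, $\xi$ has law $q(\cdot\mid z_w)$. If $D(s,z_w)\le\theta\le\sqrt\mu/(4d)$, then Lemma 1(b) gives
$$q(\xi\mid z_w)\le\big(1+\sqrt2\theta/\sqrt\mu\big)^2q(\xi\mid s)\le(1+1/d)\,q(\xi\mid s).$$
By Lemma 1(a), tracks arriving from $w$ contribute at most $(1+1/d)E_w$.

Unrolling this recursion gives $E_v\le3dr^2\gamma^2\mu^{-h}$. Each alarm contributes more than $\theta^2/d^2$ to the sum at its last node. By (2), the expected number $\zeta$ of alarms therefore satisfies
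$$\zeta\le\frac{3d^4r^2\gamma^2}{\mu^h\theta^2}\le2^{-k}\tau.\tag{7}$$

**Step 2: each knot value is costly for few penalties.** For $z\in Z_v$, define
$$b(z,\lambda)=\max_{B\subseteq Z_v^2}\Big(\min_{c\in e^{-1}(z)}\big[g(c)+\lambda\big(\Phi(c,B)-\Phi(z,B)\big)\big]\Big)_+ .$$
Let $\bar g(z)=\sum_cp(c\mid z)g(c)$. Choose $c^*\in e^{-1}(z)$ with $g(c^*)=0$, and put
$$p^*=p(c^*\mid z),\qquad\Delta_B=\Phi(c^*,B)-\Phi(z,B).$$

The bracket equals $\lambda\Delta_B$ at $c^*$, and its mean under $p(\cdot\mid z)$ is $\bar g(z)$. If its minimum is positive, then all its values are positive, and so
$$0<\lambda\Delta_B\le\bar g(z)/p^* .$$
In that case the minimum is at most $\lambda\Delta_B$.

The function $B\mapsto\Delta_B$ is a constant plus a sum over the pairs in $B$. By Lemma 3, its positive values meet at most $12r^2\log_2r$ intervals $[2^i,2^{i+1})$. The sets $B$ belonging to one such interval contribute at most $\lambda2^{i+1}$ to $b(z,\lambda)$, and only when $\lambda2^i\le\bar g(z)/p^*$. The penalties form a geometric sequence of ratio $2$, so this contribution sums over $\lambda$ to at most $4\bar g(z)/p^*$.

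Coverage gives $P_M(z)p^*\ge\mu$. Hence
$$\sum_\lambda b(z,\lambda)\le\frac{48\,r^2\log_2r}{\mu}\,P_M(z)\,\bar g(z).$$
Taking expectations in (1) gives $\sum_v\sum_{z\in Z_v}P_M(z)\bar g(z)=G(M)$. So one of the $k$ penalties satisfies
$$\sum_v\sum_{z\in Z_v}b(z,\lambda)\le\varepsilon\,G(M).\tag{8}$$

**Step 3: the run with this penalty succeeds.** Let $I_v$ be the number of close pairs in $B_v$. A track that ends at a child $w$ with a pair in $B_w$ is either an alarm or extends to a track ending in $B_v$. Thus $N_{B_v}\ge I_v+\sum_wN_{B_w}$ on every inside with clique value $c_v$. Taking conditional expectations gives
$$\Phi(c_v,B_v)\ge I_v+\sum_w\Phi(z_w,B_w).$$
The choice of $c_v$ gives
$$g(c_v)+\lambda\Phi(c_v,B_v)\le\lambda\Phi(z_v,B_v)+b(z_v,\lambda).$$
Combine the two inequalities and sum over $v$. The root has no far pair, so $\Phi(z_{\rm root},\emptyset)=\zeta$. By (8),
$$\sum_vg(c_v)+\lambda\sum_vI_v\le\lambda\zeta+\varepsilon G(M).\tag{9}$$

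We have $\zeta\le1/8$ and $\varepsilon G(M)\le d\le\lambda/2$. So the right side of (9) is less than $\lambda$. Every $I_v$ is therefore zero, and the run is not discarded. By (1), (7) and (9), its design is within $\varepsilon G(M)+d\tau$ of $\max f_M$.

Finally, every run that is not discarded yields a stable design. Indeed, the last pair of an alarm is far, so it lies in the set $B_v$ of its node. By the update rule, so does each earlier pair of the alarm. This includes the first pair, which is close. ∎

### B.4 Proof of Theorem 3

The second inequality in (7) implies $\gamma\le\theta$, and hence $8\eta\le\tau$. So Theorem 1 applies, with error $11d^2\theta/\sqrt\mu=11d\tau$. Since $\hat x$ is stable in $\hat M$ by Theorem 2, this proves the claim about its predicted value.

Write $\hat f,\hat P$ for the objective and distribution of $\hat M$. Let $\hat m=\mathbb E_{\hat P}\hat f$ and $m^\star=\mathbb E_{P^\star}f^\star$. By Cauchy–Schwarz, $\|\hat P-P^\star\|_1\le2\eta$. By (4) at the root and (A), $\mathbb E_{P^\star}|\hat f-f^\star|\le2.2\,d\eta$. Thus $|\hat m-m^\star|\le5d\eta\le d\tau$.

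Theorems 1 and 2, applied to $\hat M$, give
$$f^\star(\hat x)\ge(1-\varepsilon)\max\hat f+\varepsilon\hat m-12d\tau .$$
Now apply them to $M^\star$. Some design is stable and near-optimal in $M^\star$, and $\hat M$ predicts its value to within $11d\tau$. So
$$\max\hat f\ge\max f^\star-\varepsilon G^\star-12d\tau .$$
Substituting this and $\hat m\ge\max f^\star-G^\star-d\tau$ yields
$$f^\star(\hat x)\ge\max f^\star-2\varepsilon G^\star-24d\tau .\qquad∎$$

### B.5 Proof of Lemma 2

We use the standard exponential-moment argument for maximum likelihood. For a model $M$, put $\Delta=f_M-f^\star$ and
$$H(M)=1-\sum_x\sqrt{P_M(x)P^\star(x)}\,e^{-\Delta(x)^2/8}.$$
One sample contributes $\frac12\log(P_M/P^\star)+\epsilon\Delta/2-\Delta^2/4$ to $(L(M)-L(M^\star))/2$. By the noise condition, its exponential has mean at most $1-H(M)$. Markov's inequality gives
$$\Pr\big[L(M)\ge L(M^\star)-2\big]\le e^{1-nH(M)}.$$

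Since $|\Delta|\le d$, we have $1-\cos(\Delta/d)\le\frac12(\Delta/d)^2\le\frac92(1-e^{-\Delta^2/8})$. Therefore
$$\|\Psi^M-\Psi^{M^\star}\|^2=2-2\sum_x\sqrt{P_MP^\star}\cos(\Delta/d)\le9H(M).$$
By a union bound, with probability at least $1-\delta$, every $M\in\mathcal M$ with $L(M)\ge L(M^\star)-2$ has squared distance at most $9\log(e|\mathcal M|/\delta)/n$ from $M^\star$. This proves the first claim.

For the second, let $\kappa=\delta/(3nd)$. Group all models by their encoder and by the intervals of length $\kappa$ that contain each $f(c)\in[0,1]$ and each $\log p(c\mid z)\in[\log\mu,0]$. Let $\mathcal M$ contain one model from each nonempty group. Each node has at most $1/\mu$ clique values, and hence at most $1/\mu$ knot values. So $\log|\mathcal M|=O\big(\frac d\mu\log\frac{nd}{\mu\delta}\big)$.

The representative $M^\circ$ of $M^\star$ satisfies
$$|L(M^\circ)-L(M^\star)|\le\sum_id\kappa\big(1+|\epsilon_i|+d\kappa/2\big).$$
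The right side has mean at most $\delta$. With probability at least $1-\delta$, the maximizer therefore has $L(\hat M)\ge L(M^\star)-2$, and the preceding bound applies. ∎

### B.6 Proof of Theorem 4

Use the alphabet $\{0,1,*\}$, and put
$$T=\min\{\ell,\lfloor1/(40\mu)\rfloor\},\qquad J=\lceil\ell/T\rceil+1 .$$
On each of the $\nu$ paths we place a *block* of $2+(J+1)T\le6\ell$ consecutive nodes, read upward. The last knot of each block takes a single value. Nodes outside the blocks have single-valued knots, uniform letters and zero scores. The blocks are then independent, and regret is the sum of their regrets.

We specify each block by the law of each letter given the incoming knot. Reversing this Markov chain gives the form in Definition 1.

**Construction.** The main knot values are two *live* states $L_0,L_1$ and three *reservoirs* $R_0,R_1,R_2$. Reservoir indices are taken modulo 3.

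The first two nodes initialize the block.

- The first letter is $*$ with probability $9\mu$, and is otherwise uniform on $\{0,1\}$. The first knot records whether it was $*$.
- The second letter is uniform. After $*$, the letters $0,1,*$ lead to $L_0,L_1,R_0$. Otherwise they lead to $R_0,R_1,R_2$.

Each live state now has probability $3\mu$, and each reservoir has probability at least $1/3-3\mu$.

The remaining nodes form phases $0,\dots,J$, each of $T$ nodes. In phase $j$ the rules are as follows.

- In a live state the letter is uniform. The letter $*$ keeps the state, and the others lead to $R_{j+2}$.
- In $R_j$, the letter $a\in\{0,1\}$ leads to $L_a$, and $*$ keeps the state. The letter law is chosen so that each of $(R_j,0)$ and $(R_j,1)$ has unconditional probability $2\mu$.
- In the other reservoirs the letter is uniform and the state is kept.

A node scores $1/2$ if its incoming knot is live. In phase $J$ it scores another $1/2$ if that knot is $L_1$.

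The block has one unknown bit $\sigma$. If $\sigma=1$, the outputs $L_0$ and $L_1$ are exchanged at the last node of phase $0$.

**Coverage.** At each step, a live state keeps probability $\mu$ and receives $2\mu$. So it stays at probability $3\mu$, and its clique values have probability $\mu$.

Phase $j$ moves probability $4\mu T\le1/10$ from $R_j$ to $R_{j+2}$. Each reservoir alternates between losing and gaining this amount. Its probability therefore stays at least $1/3-3\mu-1/10\ge5\mu$. Hence the letter laws are well defined, and every clique value has probability at least $\mu$. The law of $x$ does not depend on $\sigma$.

**No design is good for both values of $\sigma$.** The optimal block score is $(J+2)T/2$. It is attained by staying live throughout and being in $L_1$ after phase $0$.

Fix a design. Whether it is live, and which reservoir it occupies, do not depend on $\sigma$. There are two cases.

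- It enters a live state from a reservoir in some phase $j\ge1$. That reservoir is $R_j$, which cannot be entered in phases $j-1$ and $j$. So the design spent all of phase $j-1$ there, and it loses at least $T/2$ for both values of $\sigma$.
- It makes no such entry. Then any live incoming knot in phase $J$ equals its state at the end of phase $0$. For at least one value of $\sigma$ this state is not $L_1$, and the design loses at least $T/2$.

In both cases, the regrets for $\sigma=0$ and $\sigma=1$ sum to at least $T/2$.

**The data rarely reveal $\sigma$.** A label can depend on $\sigma$ only if the design stays live throughout phases $1,\dots,J-1$. This has probability at most $3^{-\ell}\le1/(2n)$. If we use the same designs and fix the bits of the other blocks, the two datasets thus coincide with probability at least $1/2$.

Following Assouad's method, draw all the bits independently and uniformly. Each block then has expected regret at least $\frac12\cdot\frac12\cdot\frac T2=T/8$. Summing over the blocks proves the theorem. ∎

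### B.7 Proof of Corollary 1

If $\mu\log n$ is below a sufficiently large constant depending on $r$, the upper bound holds because regret is at most $d$.

Otherwise $n$ is large and $1/\mu\le\log n$. Use the second part of Lemma 2 with $\delta=1/n$, and take $k=\lfloor(\log_2n)/16\rfloor$. Then $\varepsilon\le1$ and $\eta^2=O(d\log^2n/n)$. The assumption on $n$ gives $d^7\mu^{-h}\le n^{7/8}$, so
$$\tau^3=O\big(n^{-1/16}\log^4n\big).$$
In particular, $\tau\le\min\{1/4,1/\log n\}$. Since $G^\star\le d$, Theorem 3 gives regret $O(d/(\mu\log n))$. The failure event adds at most $2d/n$.

On a chain with $d\ge6\ell$, we can take $\nu=\lfloor d/(6\ell)\rfloor\ge d/(12\ell)$. Theorem 4 then gives regret at least $\frac d{96}\min\{1,1/(80\mu\ell)\}$. ∎

### B.8 Proof of Proposition 1

Let $\sigma\in\{0,1,2\}^{d/2}$ be unknown. Run two chains with binary knots $a_t$ and $b_t$, started at $a_0=1$ and $b_0=0$.

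For $t\le d/2$, the letter $\sigma_t$ keeps each knot. The letters $\sigma_t+1$ and $\sigma_t+2$, taken modulo 3, set it to $0$ and $1$ respectively. For $t>d/2$, the knots are kept until they are discarded at the root, and the two chains score $a_{t-1}/2$ and $(1-b_{t-1})/2$.

Under uniform data each knot value has probability at least $1/3$, so both chains are $1/9$-covered. Their objectives sum to
$$\frac d4+\frac d4\,\mathbf 1\big[(x_1,\dots,x_{d/2})=\sigma\big].$$

Draw $\sigma$ uniformly, and consider the algorithm's output when all labels equal $d/4$. With probability at least $1-(n+1)3^{-d/2}$, neither this output nor any sampled design begins with $\sigma$. On that event the true labels all equal $d/4$, and the regret is $d/4$. ∎
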